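# A Short Proof of the Moment Formulas for Estimating the Data Region

Claude

*Autonomous unpublished manuscript*

The right end of a 1-dimensional data region can be estimated by adding a correction to the sample maximum. For independent samples from a density on a bounded interval with power behavior at that end, Watanabe and Watanabe obtained the limits of all signed and absolute integer moments of the normalized error. This paper gives a short proof of their theorem with no additional assumption. The classical quantile representation of the maximum expresses the error through one exponential random variable and one bounded function. The formulas then follow from dominated convergence and one integration by parts, with no preliminary limit theorem for distribution functions.

KEYWORDS: data region, extreme-value theory, moment convergence, quantile function

## 1. Introduction

In outlier detection and one-class classification, a new input is judged by whether it lies in the region that produced the training data. In one dimension this region is often an interval, and the sample maximum falls short of its right endpoint. How far the maximum should be moved depends on the moments of the resulting error.

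Watanabe and Watanabe (2004, 2007) studied this question for a density on a bounded interval that behaves like $A(a-x)^{\alpha-1}$ at the right endpoint $a$. Their main result, Theorem 4 of the 2007 paper, expresses the limiting moments by gamma and incomplete gamma functions. Their optimal estimators are derived from it. The proof first finds the limiting distribution functions of the signed and absolute powers of the error, and then integrates them.

Convergence of distribution functions does not by itself imply convergence of moments. For sample extremes, this problem was studied by Sen (1961) and McCord (1964), and in general by Pickands (1968). The textbook proofs use estimates from the theory of regular variation (Resnick, 1987, Proposition 2.1; de Haan and Ferreira, 2006, Theorem 5.3.1). The latter is the closest to the proof given here, since it also writes the maximum as a function of a random variable that does not depend on the sample size. Barbe (2008) based an elementary account of convergence in distribution on this representation, and Bobbia et al. (2019) used it to estimate Wasserstein distances.

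In this paper, we reduce the theorem of Watanabe and Watanabe to the observation that one ratio, which does not involve the sample size, is bounded and has a limit at zero. This gives the limiting value and justifies the passage to the limit at the same time, for all moments. Neither the theorem nor the representation is new; the contribution is the shorter argument. No result of extreme-value theory is assumed.

Section 2 recalls the representation of the maximum. Section 3 states the theorems and derives the optimal corrections. Section 4 compares the argument with earlier ones and gives two extensions, and Section 5 concludes. The theorems are proved in the Appendix.

## 2. Extreme-Value Statistics

Let $X_1,\ldots,X_n$ be independent with a common distribution function $F$, and put $M_n=\max_{1\le i\le n}X_i$. Suppose that the right endpoint $a=\sup\{x:F(x)<1\}$ is finite. For $0<u<1$, write $F^{-1}(u)=\inf\{x:F(x)\ge u\}$, so that $F^{-1}(u)\le x$ if and only if $u\le F(x)$. Define

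$$
q(t)=a-F^{-1}(e^{-t})\qquad(t>0).
$$

Throughout, $T$ is a random variable with density $e^{-t}$ on $(0,\infty)$. Since $e^{-T}$ is uniform on $(0,1)$,

$$
\Pr\{a-q(T/n)\le x\}=\Pr\{e^{-T}\le F(x)^n\}=F(x)^n=\Pr\{M_n\le x\}.
$$

Thus, for every $n$, we have the equality in distribution

$$
a-M_n\overset{d}{=}q(T/n). \tag{1}
$$

This is the classical representation, in the form used by Barbe (2008, Section 2).

## 3. Estimation of the Data Region

In this section, $F$ has a density $f$ that satisfies the following conditions, where $-\infty<b<a<\infty$ and $0<\alpha,A<\infty$.

(i) $f$ is positive on $(b,a)$ and zero elsewhere.

(ii) $(a-x)^{1-\alpha}f(x)\to A$ as $x\uparrow a$.

These are the conditions of Watanabe and Watanabe (2007), without their condition on the behavior of $f$ at $b$. When that condition holds, the results for the left endpoint follow by replacing each $X_i$ with $-X_i$.

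For a fixed real coefficient $c$, we define the estimator $\hat a$ and a scale constant $\sigma$ by

$$
\hat a=M_n+\frac{c}{n^{1/\alpha}},\qquad \sigma=\Big(\frac{\alpha}{A}\Big)^{1/\alpha}.
$$

For $c\ge0$, we also put $p=(c/\sigma)^\alpha=(A/\alpha)c^\alpha$. The incomplete gamma function is $\gamma(s,x)=\int_0^x t^{s-1}e^{-t}dt$, and $\Gamma(s)=\gamma(s,\infty)$.

**Theorem 1.** Assume (i) and (ii). Let $g$ be continuous on $\mathbb R$, with $|g(x)|\le C(1+|x|)^m$ for some $C,m>0$. Then

$$
\lim_{n\to\infty}E\big[g\big(n^{1/\alpha}(\hat a-a)\big)\big]=\int_0^\infty g(c-\sigma t^{1/\alpha})\,e^{-t}\,dt .
$$

The choices $g(x)=x^k$ and $g(x)=|x|^k$ give the main theorem.

**Theorem 2** (Watanabe and Watanabe, 2007, Theorem 4). Assume (i) and (ii). For every integer $k\ge1$,

$$
\lim_{n\to\infty}E[n^{k/\alpha}(\hat a-a)^k]
=c^k+\sum_{i=1}^k\binom ki c^{k-i}(-\sigma)^i\,\frac i\alpha\,\Gamma\Big(\frac i\alpha\Big). \tag{2}
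$$

If $k$ is odd and $c\ge0$, then

$$
\lim_{n\to\infty}E[n^{k/\alpha}|\hat a-a|^k]
=c^k+\sum_{i=1}^k\binom ki c^{k-i}(-\sigma)^i\,\frac i\alpha
\Big\{2\gamma\Big(\frac i\alpha,p\Big)-\Gamma\Big(\frac i\alpha\Big)\Big\}. \tag{3}
$$

Here $0^0=1$. The remaining absolute moments are given by eq. (2) up to sign, because $|\hat a-a|^k=(\hat a-a)^k$ for even $k$, and $\hat a<a$ for $c<0$.

In the transcription of the 2007 paper available to us, the statement lacks the factor $i/\alpha$ and has $c^2$ in place of $c^\alpha$ in $p$. We regard these as typographical errors. Expanding the integral in eq. (18) of that paper does produce the factor $i/\alpha$. As a check, take the uniform density on $(0,1)$, $c=0$ and $k=2$. The exact moment is $2n^2/\{(n+1)(n+2)\}$, which tends to $2$ as in eq. (2), while omitting the factor would give $1$.

We next recover the optimal corrections for known $\alpha$ and $A$. Let the loss function $U$ be analytic and nonnegative on $[0,\infty)$, with $U(0)=0$, and let $u_kx^k$ be the first nonzero term of its Taylor series at $0$. The error $|\hat a-a|$ lies in the fixed interval $[0,a-b+|c|]$, on which $|U(x)-u_kx^k|$ is at most a constant times $x^{k+1}$. By Theorem 2 for the exponent $k+1$,

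$$
E[U(|\hat a-a|)]=u_kE[|\hat a-a|^k]+O(n^{-(k+1)/\alpha}). \tag{4}
$$

This yields the two corollaries of Watanabe and Watanabe (2007), again under (i) and (ii).

**Corollary 1.** If $U'(0)>0$ and $c\ge0$, then

$$
E[U(|\hat a-a|)]=\frac{U'(0)}{n^{1/\alpha}}
\Big[c-\frac\sigma\alpha\Big\{2\gamma\Big(\frac1\alpha,p\Big)-\Gamma\Big(\frac1\alpha\Big)\Big\}\Big]+o(n^{-1/\alpha}).
$$

The leading term is smallest at $c^*=\sigma(\log2)^{1/\alpha}$.

(Proof of Corollary 1). Use eqs. (3) and (4) with $k=1$. For $c>0$,

$$
\frac{d}{dc}\Big\{\frac\sigma\alpha\,\gamma\Big(\frac1\alpha,p\Big)\Big\}=e^{-p}. \tag{5}
$$

Hence the bracket has derivative $1-2e^{-p}$, which changes from negative to positive at $p=\log2$. (Q.E.D.)

**Corollary 2.** If $U'(0)=0$ and $U''(0)>0$, then

$$
E[U(|\hat a-a|)]=\frac{U''(0)}{2n^{2/\alpha}}
\Big[c^2-2c\sigma\Gamma\Big(1+\frac1\alpha\Big)+\sigma^2\Gamma\Big(1+\frac2\alpha\Big)\Big]+o(n^{-2/\alpha}).
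$$

The leading term is smallest at $c^*=\sigma\Gamma(1+1/\alpha)$.

(Proof of Corollary 2). Use eqs. (2) and (4) with $k=2$ and the identity $s\Gamma(s)=\Gamma(1+s)$, and complete the square in $c$. (Q.E.D.)

## 4. Discussion

The whole proof of Theorem 2 consists of the one-line derivation of eq. (1) and the first two proofs in the Appendix.

The original proof ends with the same gamma integrals. To reach them, it computes two families of piecewise limiting distribution functions, integrates their tails, changes variables, and treats odd and even $k$ separately. These steps are not needed here. The original proof also does not justify the interchange of limit and expectation. That can be repaired by adding a tail estimate uniform in $n$, whereas the present proof already contains the justification. The limiting distributions become consequences, obtained by taking bounded $g$ in Theorem 1.

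Another route to Theorem 2 is to quote the limit law of the maximum together with Pickands' theorem. This moves the main step into the proof of the latter. Resnick (1987) establishes uniform integrability through Karamata's representation. De Haan and Ferreira (2006) apply uniform inequalities for regularly varying functions on one part of the range of integration and estimate the other part separately. In the present proof, the single bound $r\le K$ in the Appendix covers all of the range and all $n$. (We describe these two proofs from memory, and we have not examined the proofs in the three papers of the 1960s. None of our arguments depends on these sources.)

The textbook theorems cover more distributions than (i) and (ii), and part of the saving comes from this difference. However, a few more lines extend the argument to the following form of Pickands' theorem for the Weibull limit. It requires neither a density nor a finite left endpoint, and it is not used for Theorem 2.

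**Theorem 3.** Let $F$ have a finite right endpoint $a$, and let $E[|X_1|^\varepsilon]<\infty$ for some $\varepsilon>0$. Suppose that $q$ is positive and that, for some $\alpha>0$,

$$
\lim_{s\downarrow0}\frac{q(ts)}{q(s)}=t^{1/\alpha}\qquad(t>0). \tag{6}
$$

Then, for every $g$ as in Theorem 1,

$$
\lim_{n\to\infty}E\Big[g\Big(\frac{a-M_n}{q(1/n)}\Big)\Big]=E[g(T^{1/\alpha})].
$$

Eq. (6) is the quantile form of the condition for attraction to the Weibull law (de Haan and Ferreira, 2006, Section 1.2).

Finally, we return to (i) and (ii) and consider the asymmetric loss in Theorem 5 of Watanabe and Watanabe (2007). Let $L(x)=-l_1x$ for $x<0$ and $L(x)=l_2x$ for $x\ge0$, where $l_1,l_2>0$. Since $2L(x)=(l_1+l_2)|x|+(l_2-l_1)x$, Theorem 2 with $k=1$ gives, for $c\ge0$,

$$
\lim_{n\to\infty}n^{1/\alpha}E[L(\hat a-a)]
=l_2c-\frac\sigma\alpha\Big\{(l_1+l_2)\gamma\Big(\frac1\alpha,p\Big)-l_1\Gamma\Big(\frac1\alpha\Big)\Big\}.
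$$

By eq. (5), the derivative in $c$ is $l_2-(l_1+l_2)e^{-p}$. The limit is therefore smallest at their coefficient $c^*=\sigma\{\log(1+l_1/l_2)\}^{1/\alpha}$.

## 5. Conclusion

We have given a short, self-contained proof of the moment formulas of Watanabe and Watanabe for a density on a bounded interval with power behavior at the endpoint. The power behavior gives the ratio $q(t)/t^{1/\alpha}$ a limit at zero, and the bounded support keeps it bounded elsewhere. These two facts suffice for all the moments, and hence for the asymptotically optimal corrections when $\alpha$ and $A$ are known.

## Appendix

**Proof of Theorem 1.** Put $r(t)=q(t)/t^{1/\alpha}$. By eq. (1),

$$
n^{1/\alpha}(\hat a-a)\overset{d}{=}c-r(T/n)\,T^{1/\alpha}. \tag{7}
$$

By (i), $F$ is continuous and strictly increasing on $[b,a]$, so $F(a-q(t))=e^{-t}$ and $q(t)\downarrow0$ as $t\downarrow0$. By (ii),

$$
t\sim1-e^{-t}=\int_{a-q(t)}^a f(x)\,dx\sim\frac A\alpha\,q(t)^\alpha\qquad(t\downarrow0),
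$$

where $\sim$ means that the ratio tends to $1$. Thus $r(t)\to\sigma$ as $t\downarrow0$. Since also $0\le r(t)\le(a-b)t^{-1/\alpha}$, the function $r$ is bounded on all of $(0,\infty)$, say by $K$.

Consequently, $g(c-r(T/n)T^{1/\alpha})$ tends to $g(c-\sigma T^{1/\alpha})$, and its absolute value is at most the integrable variable $C(1+|c|+KT^{1/\alpha})^m$. The theorem follows from eq. (7) by dominated convergence. (Q.E.D.)

**Proof of Theorem 2.** Put $h(t)=(c-\sigma t^{1/\alpha})^k$. Then $h(0)=c^k$ and, by the binomial theorem,

$$
h'(t)=\sum_{i=1}^k\binom ki c^{k-i}(-\sigma)^i\,\frac i\alpha\,t^{i/\alpha-1}.
$$

By Theorem 1 and integration by parts, the two limits are

$$
\int_0^\infty\phi(t)e^{-t}dt=\phi(0)+\int_0^\infty\phi'(t)e^{-t}dt
$$

with $\phi=h$ and $\phi=|h|$. The integration by parts is valid because both functions are absolutely continuous on bounded subintervals of $[0,\infty)$ and grow at most polynomially.

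Taking $\phi=h$ gives eq. (2). If $k$ is odd and $c\ge0$, then $|h|=h$ on $[0,p]$ and $|h|=-h$ on $[p,\infty)$. Taking $\phi=|h|$ therefore replaces each $\Gamma(i/\alpha)$ in eq. (2) by

$$
\int_0^p t^{i/\alpha-1}e^{-t}dt-\int_p^\infty t^{i/\alpha-1}e^{-t}dt
=2\gamma\Big(\frac i\alpha,p\Big)-\Gamma\Big(\frac i\alpha\Big),
$$

which gives eq. (3). (Q.E.D.)

**Proof of Theorem 3.** By eq. (1), the expectation equals

$$
\int_0^\infty g\Big(\frac{q(t/n)}{q(1/n)}\Big)e^{-t}dt .
$$

By eq. (6), the integrand tends to $g(t^{1/\alpha})e^{-t}$, so it suffices to dominate it. We use the standard doubling argument for monotone functions, a crude substitute for Potter's bounds.

The function $q$ is finite, positive and nondecreasing, and $q(2s)/q(s)$ has a finite limit at $0$. Hence there is $D\ge0$ with $q(2s)\le2^Dq(s)$ for $0<s\le1$. Given $t>0$, let $j\ge0$ be the least integer with $2^j\ge t$, so that $2^j\le1+2t$. Halving the argument $j$ times gives

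$$
q(\min\{t/n,1\})\le(1+2t)^D\,q(1/n).
$$

By Markov's inequality,

$$
e^{-s}\le F(a-q(s))\le \frac{E[(a-X_1)^\varepsilon]}{q(s)^\varepsilon}\qquad(s>0).
$$

Using this for $s>1$, we find a constant $C_1\ge1$ such that $q(s)\le C_1e^{s/\varepsilon}q(\min\{s,1\})$ for all $s>0$. Combining the two bounds,

$$
\frac{q(t/n)}{q(1/n)}\le C_1(1+2t)^De^{t/(n\varepsilon)}.
$$

For $n\ge2m/\varepsilon$, the absolute value of the integrand is thus at most a constant times $(1+2t)^{Dm}e^{-t/2}$, and dominated convergence applies. (Q.E.D.)
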